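# Phase retrieval via a single inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many media are needed to recover a smooth, nowhere vanishing wave from axial derivatives of its intensity, with no boundary condition for the phase. In transverse dimension $d$, Cheng, Ren and Soedjak use $d+2$ linear or $d+4$ quadratic media satisfying a rank condition. We show that two smooth, axially invariant media suffice, and that they need not be designed. It is enough that they differ by a nonzero perturbation compactly supported in a simply connected part of the field of view. Quadratic media then determine the wave exactly, and Kerr media determine it up to a constant phase. Linear media determine it up to a constant phase if its Laplacian has no zero on the boundary of the perturbation's support. On a smooth bounded domain, no single medium suffices. For pointwise reconstruction in linear media from two axial derivatives, the first of them nonzero, the minimal number of media is three for every $d\ge2$.

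## 1 Introduction

The transport of intensity equation relates the phase of a wave to the axial derivative of its intensity [13]. Since the equation is elliptic, it determines the phase of a nonvanishing wave once boundary information is supplied [6]. Cheng, Ren and Soedjak [4] showed that measurements in several media can replace this information. The purpose of this work is to find how little media diversity is needed.

Consider a wave $u(z,x)$, with $x\in\Omega\subset\mathbb R^d$ and $u(0,\cdot)=f$, governed by one of the equations

$$i\partial_zu+\kappa(x)\Delta u=0,\tag{1}$$

$$i\partial_zu+\kappa(x)\Delta u+\beta(x)u^2=0,\tag{2}$$

$$i\partial_zu+\kappa(x)\Delta u+\beta(x)g(|u|^2)u=0.\tag{3}$$

Here $g$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$. The choice $g(s)=s$ gives the Kerr, or Gross–Pitaevskii, model, and $g=1$ gives a linear potential.

Each equation expresses $u^{(k)}:=\partial_z^ku|_{z=0}$ through transverse derivatives of $f$ and of the coefficients. The same is therefore true of

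$$I_k:=\partial_z^k|u|^2\big|_{z=0}=\sum_{l=0}^k\binom kl u^{(l)}\,\overline{u^{(k-l)}}.$$

We call $(I_0,\dots,I_k)$ the *data of order $k$*. These data do not involve boundary conditions. For a smooth solution they can be read from the intensity on any slab $[0,\varepsilon]\times\Omega$.

**Phase retrieval problem:** Determine $f$ in $\Omega$ from data of finite order, using as few media as possible.

The proofs in [4] use data of order two. For (1), they recover the phase gradient when $I_1\neq0$ in $\Omega$ and the vectors $(\kappa_m,\nabla\kappa_m,\Delta\kappa_m)$ span $\mathbb R^{d+2}$ at every point. For (2), they recover $f$ under a similar condition on $d+4$ media. For the Kerr model, they find that varying $\beta$ contributes nothing.

We replace the rank conditions by the following one. Two coefficients *differ by an inclusion* if there is a simply connected open set $U\subset\Omega$ in which their difference $\gamma$ is compactly supported and not identically zero. We write $K$ for the support of $\gamma|_U$. The size and sign of $\gamma$, the shape of $K$, and the media outside $U$ are unrestricted. For smooth nonvanishing waves, we prove uniqueness from two media in the following cases.

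| Model and varied coefficient | Media in [4] | Inclusion | Order of data | Further condition |
|---|---|---|---|---|
| (1), $\kappa$ | $d+2$ | of one sign | 2 | $I_1\ne0$, as in [4] |
| (1), $\kappa$ | $d+2$ | arbitrary | 4 | $\Delta f\ne0$ on $\partial K$ |
| (2), $\beta$ | $d+4$ | arbitrary | 2 | none |
| (3), $\beta$ | no result | arbitrary | 3 | none |

Uniqueness is exact for (2) and up to a constant phase otherwise. In each row, the number two is optimal on smooth bounded domains. The orders of data in the last two rows are also optimal.

The closest earlier idea outside [4] is to obtain Neumann data for the phase from the edge of a hard aperture [11, 14]. In the second and fourth rows, an arbitrary smooth inclusion plays the role of the aperture, although $\gamma$ vanishes to infinite order on $\partial K$ and $\partial K$ may be irregular. The evolution equation for the phase has been combined with the transport of intensity equation in [8]. On the whole line, one Schrödinger evolution determines the wave, by results of Jaming [7] for free space and of Pineau, Ramos and Taylor [10] for a large class of potentials. Vortices make this false for $d\ge2$ [10].

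Section 2 treats linear inclusions and Section 3 nonlinear ones. Section 4 gives a linear reconstruction method with a stability estimate for the first row. It also shows that pointwise methods, such as that of [4], need exactly three media when $d\ge 2$. Section 5 contains concluding remarks, and Appendix A contains the counterexamples for one medium.

## 2 Recovering phase gradient with a linear inclusion

**Technical assumptions.** Throughout the paper:

- The set $\Omega$ is open and connected.
- The coefficients $\kappa>0$ and $\beta$ are real, smooth and independent of $z$.
- Incident waves are smooth and, unless stated otherwise, have no zeros.

**Theorem 2.1.** *In model (1), let $\kappa_1,\kappa_2$ differ by an inclusion, with $\gamma=\kappa_2-\kappa_1$. Assume one of the following.*

*(i) The waves $f_1,f_2$ have the same data of order two in both media, and $\gamma\operatorname{Im}(\bar f_1\Delta f_1)$ neither changes sign nor vanishes identically in $U$.*

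*(ii) The waves $f_1,f_2$ have the same data of order four in both media, and $\Delta f_1$ has no zero on $\partial K$.*

*Then $f_2=cf_1$ in $\Omega$ for a constant $c$ with $|c|=1$.*

Since $I_1=-2\kappa\operatorname{Im}(\bar f\Delta f)$, the assumption $I_1\ne0$ of [4] implies the condition on $f_1$ in (ii). It implies the condition in (i) whenever $\gamma\ge0$ or $\gamma\le 0$.

The proof uses four lemmas. On a simply connected set, write

$$f=\sqrt\rho\,e^{i\varphi},\qquad \Delta f=(P+iQ)f,\qquad Lv=\rho^{-1}\nabla\cdot(\rho\nabla v),$$

so that $Q=L\varphi$ and $P=\Delta\sqrt\rho/\sqrt\rho-|\nabla\varphi|^2$. For two waves, $[A]$ denotes the value of a quantity $A$ for $f_1$ minus its value for $f_2$. We put $\psi=\varphi_1-\varphi_2$ and $\sigma=\varphi_1+\varphi_2$.

**Lemma 2.2.** *In model (1),*

$$I_1=-2\kappa\rho Q,\qquad I_2=2\kappa\,\nabla\cdot\big(2\kappa\rho Q\nabla\varphi-\rho\nabla(\kappa P)\big).\tag{4}$$

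*Two waves with the same $\rho$ have the same data of order two if and only if*

$$L\psi=0,\qquad \mathcal M\kappa:=L(\kappa\nabla\psi\cdot\nabla\sigma)+\nabla\psi\cdot\nabla(\kappa L\sigma)=0.\tag{5}$$

*Proof.* In polar form, (1) reads $\partial_z\rho=-2\kappa\nabla\cdot(\rho\nabla\varphi)$ and $\partial_z\varphi=\kappa P$. Differentiating the first equation gives (4). Thus $[I_1]=0$ means $L\psi=0$. In that case $2Q=L\sigma$ for both waves. Since $[P]=-\nabla\psi\cdot\nabla\sigma$, we get $[I_2]=2\kappa\rho\,\mathcal M\kappa$. ∎

We use unique continuation in the following form [1]. If a smooth function on a connected open set satisfies $|\Delta v|\le C(|\nabla v|+|v|)$ and vanishes on a ball, then it vanishes identically.

**Lemma 2.3.** *In any of the three models, two waves that agree on a ball and have the same data of order one in some medium agree in $\Omega$.*

*Proof.* Let $O$ be the interior of $\{f_1=f_2\}$, and let $x_0\in\overline O\cap\Omega$. Choose phases near $x_0$ that agree at $x_0$. On a small ball $B$ around $x_0$ we have $|\psi|<\pi$, so $\psi=0$ on $O\cap B$.

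In (1) and (3), $I_1=-2\kappa\rho L\varphi$. In (2) there is an additional term $-2\beta\rho^{3/2}\sin\varphi$. Hence $|\Delta\psi|\le C(|\nabla\psi|+|\psi|)$ in $B$, and $\psi=0$ there. So $O$ is both open and closed in $\Omega$. ∎

A vector $\nu\neq0$ is an *exterior normal* to a compact set $K$ at $x_0\in K$ if the open ball with center $x_0+\nu$ and radius $|\nu|$ misses $K$. The next lemma is a uniqueness statement of Calderón type [3]. We include a proof because double characteristics occur when $l=2$.

**Lemma 2.4.** *Let $l\in\{1,2\}$. Let $Z$ be a smooth real vector field and $R$ a differential operator of order at most $2l$ with smooth coefficients. Suppose that $\gamma\in C_c^\infty(U)$ satisfies*

$$Z\cdot\nabla\Delta^l\gamma+R\gamma=0.$$

*Then $Z(x_0)\cdot\nu=0$ for every exterior normal $\nu$ to $K=\operatorname{supp}\gamma$ at any point $x_0$.*

*Proof.* We use the Carleman estimate with two large parameters [5, 9]. Let $s$ be smooth and real, with $\nabla s\ne0$ on a closed ball $\overline B$. Put $\theta=e^{\lambda s}$ and $\|v\|_\tau=\|e^{\tau\theta}v\|_{L^2}$. There are constants $C,\lambda_0$ such that

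$$\lambda^{1/2}\sum_{|\alpha|\le2}\big\|(\tau\lambda\theta)^{3/2-|\alpha|}\partial^\alpha v\big\|_\tau\le C\|\Delta v\|_\tau\tag{6}$$

for all $\lambda\ge\lambda_0$, $\tau\ge\tau_0(\lambda)$ and $v\in C_c^\infty(B)$.

Suppose $Z(x_0)\cdot\nu\neq0$, and take $s(x)=|\nu|^2/4-|x-x_0-\nu/2|^2$. Then $s(x_0)=0$, $\nabla s(x_0)=\nu$, and $s<0$ on $K\setminus\{x_0\}$. Fix a ball $B\Subset U$ around $x_0$ on which $|Z\cdot\nabla s|$ has a positive lower bound. Let $B_\lambda\subset B$ be a ball around $x_0$ on which $1/2\le\theta\le2$, and put $\mu=\tau\lambda$.

For $v\in C_c^\infty(B_\lambda)$, integration by parts gives

$$2\operatorname{Re}\int e^{2\tau\theta}\bar v\,Z\cdot\nabla v=-\int(2\mu\theta\,Z\cdot\nabla s+\nabla\cdot Z)\,e^{2\tau\theta}|v|^2.$$

So $\mu\|v\|_\tau\le C\|Z\cdot\nabla v\|_\tau$ for large $\tau$. Apply this to $\Delta^lv$, and then apply (6) $l$ times, using that derivatives commute with $\Delta$. The result is

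$$\lambda^{l/2}\sum_{|\alpha|\le2l}\mu^{1+3l/2-|\alpha|}\|\partial^\alpha v\|_\tau\le C\|Z\cdot\nabla\Delta^lv\|_\tau,$$

with $C$ independent of $\lambda$ and $\tau$. All exponents of $\mu$ are nonnegative because $l\le2$. We can therefore fix $\lambda$ large enough to absorb $Rv$, and obtain

$$\|v\|_\tau\le C\|(Z\cdot\nabla\Delta^l+R)v\|_\tau\quad\text{for all large }\tau.$$

Take $v=\chi\gamma$, where $\chi\in C_c^\infty(B_\lambda)$ equals one near $x_0$. The function on the right is supported in a compact subset of $K\setminus\{x_0\}$, where $\theta\le1-\delta$ for some $\delta>0$. Since $\theta(x_0)=1$, letting $\tau\to\infty$ shows that $\gamma$ vanishes near $x_0$. This contradicts $x_0\in K$. ∎

The last lemma is a uniqueness statement for the Neumann problem on an arbitrary compact set. The invariance argument in its proof is due to Bony [2].

**Lemma 2.5.** *Let $K\subset U$ be compact, and let $\psi$ be a smooth real solution of $L\psi=0$ in $U$. If $\nabla\psi$ is orthogonal to every exterior normal to $K$, then $\nabla\psi=0$ in the interior of $K$.*

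*Proof.* Let $X$ be a smooth, compactly supported vector field equal to $\rho\nabla\psi$ near $K$, and let $\Phi_t$ be its flow. For a trajectory $x(t)$ starting in $K$, put $D(t)=\operatorname{dist}(x(t),K)^2$.

If $y\in K$ is nearest to $x=x(t)$, then $x-y$ is zero or an exterior normal at $y$. The upper right derivative of $D$ is thus at most

$$2(x-y)\cdot X(x)=2(x-y)\cdot\big(X(x)-X(y)\big)\le CD.$$

Gronwall's inequality gives $D=0$ for $t\ge0$. The same applies to $-X$, so $\Phi_t(K)=K$.

Replacing $X$ by $X/\rho$ in this argument shows that the flow $\Psi_t$ of $\nabla\psi$ also maps $K$ onto itself. This flow preserves the measure $\rho\,dx$ on $K$, because $\nabla\cdot(\rho\nabla\psi)=0$. Consequently,

$$0=\frac{d}{dt}\Big|_{t=0}\int_K\psi(\Psi_tx)\,\rho\,dx=\int_K|\nabla\psi|^2\rho\,dx.\qquad∎$$

*Proof of Theorem 2.1.* The phases are single-valued in $U$, and $L\psi=0$. It suffices to show that $\nabla\psi=0$ on some ball. We can then multiply $f_2$ by a constant phase, which does not change its data, and apply Lemma 2.3.

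(i) Subtracting (5) for the two media gives $\mathcal M\gamma=0$. Multiply by $\rho\psi$ and integrate over $U$. Since $\gamma$ has compact support and $L\psi=0$, the first term of $\mathcal M\gamma$ contributes nothing. The second gives

$$\int_U\gamma\rho Q\,|\nabla\psi|^2\,dx=0.$$

The weight $\gamma\rho Q=\gamma\operatorname{Im}(\bar f_1\Delta f_1)$ has one sign and is nonzero on some ball, so $\nabla\psi=0$ on that ball.

(ii) We regard the equality of the data as a system of equations for $\gamma$. Let $\mathcal O_n$ denote any smooth function of $x$ and of the derivatives of $\kappa>0$ of order at most $n$. It may depend on the two fixed waves. By the fundamental theorem of calculus, the difference of its values for $\kappa_2$ and $\kappa_1$ is $R_n\gamma$. Here $R_n$ denotes a linear differential operator of order at most $n$ with smooth coefficients.

Put $F=\Delta f$. Applying the Leibniz rule to $u^{(k)}=(i\kappa\Delta)^kf$ gives $u^{(1)}=i\kappa F$ and

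$$\begin{aligned}
u^{(2)}&=-\kappa\,(F\Delta\kappa+2\nabla F\cdot\nabla\kappa)+\mathcal O_0,\\
u^{(3)}&=-i\big(F\,(\kappa\Delta)^2\kappa+4\kappa^2\nabla F\cdot\nabla\Delta\kappa\big)+\mathcal O_2,\\
u^{(4)}&=\kappa^3F\Delta^3\kappa+6\kappa^2(\kappa\nabla F+F\nabla\kappa)\cdot\nabla\Delta^2\kappa+\mathcal O_4.
\end{aligned}$$

Moreover, $I_k=2\operatorname{Re}(\bar fu^{(k)})+\mathcal O_{2k-4}$ for $k=2,3,4$. We also have

$$\bar fF=\rho(P+iQ),\qquad \bar f\nabla F=\rho\nabla(P+iQ)+(P+iQ)\big(\tfrac12\nabla\rho+i\rho\nabla\varphi\big).$$

Set $a=[\operatorname{Re}(\bar fF)]=\rho[P]$ and $b=[\operatorname{Re}(\bar f\nabla F)]$. Since $[\rho]=[Q]=0$,

$$b=\nabla a-\tfrac12a\nabla\log\rho-\rho Q\nabla\psi,\qquad[\operatorname{Im}(\bar f\nabla F)]=\rho[P\nabla\varphi].\tag{7}$$

The term $F(\kappa\Delta)^2\kappa$ drops out of $[I_3]$, again because $[Q]=0$. Hence

$$\begin{aligned}
-[I_2]/(2\kappa)&=a\Delta\kappa+2b\cdot\nabla\kappa+\mathcal O_0,\\
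[I_3]/(8\kappa^2\rho)&=[P\nabla\varphi]\cdot\nabla\Delta\kappa+\mathcal O_2,\\
[I_4]/(2\kappa^3)&=a\Delta^3\kappa+6(b+a\nabla\log\kappa)\cdot\nabla\Delta^2\kappa+\mathcal O_4.
\end{aligned}$$

The left sides vanish for both media. Subtraction yields

$$a\Delta\gamma+2b\cdot\nabla\gamma+R_0\gamma=0,\tag{8}$$

$$[P\nabla\varphi]\cdot\nabla\Delta\gamma+R_2\gamma=0,\tag{9}$$

$$a\Delta^3\gamma+6(b+a\nabla\log\kappa_2)\cdot\nabla\Delta^2\gamma+R_4\gamma=0.\tag{10}$$

If $a$ were nonzero at a point of $\partial K$, unique continuation for (8) would make $\gamma$ vanish near that point. Thus $a=0$, and so $P_1=P_2$, on $\partial K$.

Applying $\Delta^2$ to (8) gives

$$a\Delta^3\gamma+(4\nabla a+2b)\cdot\nabla\Delta^2\gamma+R_4\gamma=0.$$

Subtracting this from (10) removes the sixth-order term. By (7), what remains is

$$Z\cdot\nabla\Delta^2\gamma+R_4\gamma=0,\qquad Z=-4\rho Q\nabla\psi+a\,(6\nabla\log\kappa_2-2\nabla\log\rho).\tag{11}$$

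Let $\nu$ be an exterior normal to $K$. Its base point lies on $\partial K$, where $[P\nabla\varphi]=P_1\nabla\psi$ and $Z=-4\rho Q\nabla\psi$. Lemma 2.4, applied to (9) and (11), gives

$$P_1\,\nabla\psi\cdot\nu=Q\,\nabla\psi\cdot\nu=0.$$

By assumption, $P_1+iQ\ne0$ on $\partial K$, so $\nabla\psi\cdot\nu=0$. Lemma 2.5 now shows that $\nabla\psi=0$ on the nonempty interior of $K$. ∎

**Remark 2.6.** Part (i) also holds for model (3). The only change in (4) is the additional term $-2\kappa\nabla\cdot(\rho\nabla(\beta g(\rho)))$ in $I_2$, which is the same for both waves.

**Remark 2.7.** Some condition on $\Delta f$ is necessary, since the waves $1\pm ix_1$ are stationary and have equal intensity in every linear medium. The conditions of Theorem 2.1 can hold for periodic waves. The condition that $I_1\neq0$ everywhere cannot, since $I_1/\kappa$ has mean zero over a period cell.

## 3 Recovering phase with a nonlinear inclusion

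We now keep $\kappa$ fixed and vary $\beta$, so that $\gamma=\beta_2-\beta_1$.

**Theorem 3.1.** *In model (2), let $\beta_1,\beta_2$ differ by an inclusion. If two smooth waves, possibly with zeros, have the same data of order two in both media, then they agree on $K$. If they have no zeros, they agree in $\Omega$.*

*Proof.* Suppose that the open set $G=\{x\in U:\gamma\ne0,\ f_1\ne f_2\}$ is nonempty. Since $|f_1|=|f_2|$, we have $\rho>0$ in $G$. As observed in [4], the identity

$$I_1=-2\kappa\operatorname{Im}(\bar f\Delta f)-2\beta\rho\operatorname{Im}f$$

for two values of $\beta$ determines both $\operatorname{Im}f$ and $\operatorname{Im}(\bar f\Delta f)$. Thus $f_2=-\bar f_1$ and $\operatorname{Re}f_1\ne0$ in $G$. The substitution $f\mapsto-\bar f$ reverses the sign of $\operatorname{Im}(\bar f\Delta f)$, so this quantity vanishes in $G$. Hence $\Delta f_j=Pf_j$ in $G$, with the same real function $P$ for both waves.

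For either wave we therefore have, in $G$,

$$u^{(1)}=if(\kappa P+\beta f),\qquad u^{(2)}=-(\kappa\Delta+2\beta f)(\kappa Pf+\beta f^2).$$

It follows that

$$\tfrac12I_2=\rho\big(\kappa^2P^2+\beta^2\rho-2\beta^2\operatorname{Re}(f^2)\big)-\kappa\operatorname{Re}\big(\bar f\Delta(\kappa Pf)\big)-\kappa\operatorname{Re}\big(\bar f\Delta(\beta f^2)\big).$$

Under $f\mapsto-\bar f$, the last term changes sign and the others are unchanged. The last term must then vanish for both media, which gives

$$\operatorname{Re}\big(\bar f_1\Delta(\gamma f_1^2)\big)=0\quad\text{in }G.\tag{12}$$

Write $f_1=p(1+it)$ with $p,t$ real, and put $w=\gamma p^2$. Then $\gamma f_1^2=w(1+it)^2$, and

$$\Delta(\gamma f_1^2)=(1+it)^2\Delta w+2i(1+it)(2\nabla w\cdot\nabla t+w\Delta t)-2w|\nabla t|^2.$$

After multiplication by $1-it$, the middle term is purely imaginary. So (12) becomes

$$\Delta w=\frac{2|\nabla t|^2}{1+t^2}\,w.$$

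Thus $|w|$ is positive and subharmonic in $G$. But $|w|=|\gamma|\,|f_1-f_2|^2/4$ extends continuously to the compact set $\overline G\subset K$ and vanishes on $\partial G$. This contradicts the maximum principle.

Hence $G$ is empty, and $f_1=f_2$ on $K$ by continuity. The last assertion follows from Lemma 2.3. ∎

In model (3), the coefficient $\beta$ is not coupled to the phase in the data of order two, as noted in [4]. The coupling appears at order three.

**Theorem 3.2.** *In model (3), let $\beta_1,\beta_2$ differ by an inclusion. If two nonvanishing waves $f_1,f_2$ have the same data of order three in both media, then $f_2=cf_1$ in $\Omega$ for a constant $c$ with $|c|=1$.*

*Proof.* We use the notation $\mathcal O_n$ with $\beta$ in place of $\kappa$. Put $F=g(\rho)f$. Then $u^{(1)}=\mathcal O_0$ and $u^{(2)}=-\kappa\Delta(\beta F)+\mathcal O_0$. Differentiating $\partial_z|u|^2=-2\kappa\operatorname{Im}(\bar u\Delta u)$ twice gives

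$$I_3=2\kappa\operatorname{Im}\big(\bar f\,\Delta(\kappa\Delta(\beta F))\big)+\mathcal O_2.$$

By the Leibniz rule,

$$\Delta(\kappa\Delta(\beta F))=\kappa F\Delta^2\beta+(4\kappa\nabla F+2F\nabla\kappa)\cdot\nabla\Delta\beta+\mathcal O_2.$$

Now $\bar fF$ is real, and $\operatorname{Im}(\bar f\nabla F)=\rho g(\rho)\nabla\varphi$. Therefore

$$I_3=8\kappa^2\rho\,g(\rho)\,\nabla\varphi\cdot\nabla\Delta\beta+\mathcal O_2.$$

Subtracting over the two waves and over the two media, we find $\nabla\psi\cdot\nabla\Delta\gamma+R_2\gamma=0$ in $U$. By Lemma 2.4, $\nabla\psi$ is orthogonal to every exterior normal to $K$. Since $[I_1]=0$ gives $L\psi=0$, Lemma 2.5 shows that $\psi$ is constant on a ball. After multiplying $f_2$ by a constant phase, we conclude by Lemma 2.3. ∎

An inclusion with many pieces also resolves vortices.

**Corollary 3.3.** *In model (3), let $d\ge2$. Suppose there are infinitely many disjoint open balls, contained in a compact subset of $\Omega$, in each of which $\beta_2-\beta_1$ is compactly supported and not identically zero. Then the data of order three in the two media determine every smooth wave with isolated zeros, up to a constant phase.*

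*Proof.* The compact set contains finitely many zeros, so one of the balls contains none. Apply Theorem 3.2 on the connected set $\Omega\setminus f^{-1}(0)$, with this ball as $U$. ∎

**Remark 3.4.** The orders in Theorems 3.1 and 3.2 cannot be lowered, however many media are used. The waves $\pm1$ have the same data of order one in every medium (2). The waves $e^{\pm ix_1}$ have the same data of order two in every medium (3).

Simple connectivity cannot be dropped from Theorems 2.1(ii) and 3.2. On a planar annulus with radial media, the waves $(x_1\pm ix_2)/|x|$ have radial data and are mirror images of each other. Their data therefore agree to all orders.

## 4 Reconstruction from data of order two

### 4.1 Linear reconstruction from two media

Consider Theorem 2.1(i), with $U$ a ball whose closure lies in $\Omega$. From the data we form

$$S=-\frac{I_1(\kappa_1)}{2\kappa_1},\qquad W=I_1(\kappa_2)-I_1(\kappa_1),\qquad H=\frac{I_2(\kappa_2)}{2\kappa_2}-\frac{I_2(\kappa_1)}{2\kappa_1}.$$

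Since $W=-2\gamma\rho Q$, the sign hypothesis can be checked on the measurements. By (4), $\nabla\cdot(\rho\nabla\varphi)=S$ and

$$\int_UH\eta=\int_UW\nabla\varphi\cdot\nabla\eta+\int_U\rho\nabla(\gamma P)\cdot\nabla\eta\qquad\text{for all }\eta\in H^1(U).\tag{13}$$

The last term vanishes for $\eta$ in $\mathcal H=\{\eta\in H^1(U):L\eta=0\}$. This leads to the following procedure.

1. Solve $\nabla\cdot(\rho\nabla\varphi_0)=S$ for $\varphi_0\in H_0^1(U)$.
2. Find $h\in\mathcal H$ such that $\int W\nabla(\varphi_0+h)\cdot\nabla\eta=\int H\eta$ for all $\eta\in\mathcal H$.
3. Set $\varphi=\varphi_0+h$.

The true phase provides a solution in the second step. It is unique modulo constants, because unique continuation makes the form $\int W\nabla h\cdot\nabla\eta$ definite on $\mathcal H/\mathbb R$. The method requires no pointwise division by $I_1$. Inside the inclusion, the phase depends on the data in a Hölder continuous way.

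**Proposition 4.1.** *Let $\|f_j\|_{C^3(\overline U)}\le M$ and $|f_j|\ge1/M$ on $U$, for $j=1,2$. Let $\delta$ be the sum of the $L^2(U)$ distances between their data of order two in the two media. If the weight $W_1$ associated with $f_1$ does not change sign in $U$, then*

$$\int_U|W_1|\,|\nabla\varphi_1-\nabla\varphi_2|^2\,dx\le C\delta,$$

*where $C$ depends only on $M$, $U$ and the media.*

*Proof.* Normalize $\psi$ to have mean zero, so that $\|\psi\|_{H^1}\le C$. We have

$$\nabla\cdot(\rho_1\nabla\psi)=[S]-\nabla\cdot([\rho]\nabla\varphi_2),$$

and the right side has $H^{-1}$ norm at most $C\delta$. Let $\eta$ solve $\nabla\cdot(\rho_1\nabla\eta)=0$ with the boundary values of $\psi$. Then $\|\eta\|_{H^1}\le C$ and $\|\psi-\eta\|_{H^1}\le C\delta$. Subtracting (13) for the two waves gives

$$\int W_1\nabla\psi\cdot\nabla\eta=\int[H]\eta-\int\big([W]\nabla\varphi_2+[\rho]\nabla(\gamma P_2)\big)\cdot\nabla\eta.$$

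The right side is $O(\delta)$. Replacing $\eta$ by $\psi$ on the left costs another $O(\delta)$. ∎

### 4.2 Pointwise reconstruction from three media

The method above is nonlocal, whereas that of [4] works point by point. We call a family of linear media *pointwise determining* if the following holds at every $x_0\in\Omega$. Whenever two smooth waves near $x_0$ have $I_1(x_0)\ne0$, and their data of order two have the same Taylor series at $x_0$ in each medium, their phase gradients agree at $x_0$. The families of $d+2$ media in [4] have this property.

**Theorem 4.2.** *Let $d\ge2$.*

*(a) The following three media are pointwise determining:*

$$\kappa_m(x)=\exp\Big((m-1)x_1-\sum_{j=2}^dx_1^{\,j-1}x_j\Big),\qquad m=1,2,3.$$

*(b) No two smooth media are pointwise determining. If both are real analytic, there are a ball and two nonproportional waves on it, with $I_1\neq0$, whose data of order two coincide in both media.*

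*Proof.* Put $r=\log\rho$, $X=\nabla\psi\cdot\nabla$, $E=\kappa_1X\sigma$ and $q=\kappa_1L\sigma$. For any function $h$,

$$\mathcal M(h\kappa_1)=h\,(LE+Xq)+E\,Lh+2\nabla h\cdot\nabla E+q\,Xh.\tag{14}$$

(a) We work with formal power series at $x_0$, for which (5) holds. Taking $h=e^{nx_1}$ in (14) gives

$$(LE+Xq)+n\,(2\partial_1E+E\partial_1r+q\partial_1\psi)+n^2E=0,\qquad n=0,1,2.$$

All three coefficients of this polynomial in $n$ vanish. Since $q(x_0)\ne0$, we obtain

$$X\sigma=0,\qquad\partial_1\psi=0,\qquad Xq=0.$$

Thus $X$ is a vector field in $x'=(x_2,\dots,x_d)$ alone. Differentiating $Xr=-\Delta\psi$ in $x_1$ gives $X\partial_1r=0$.

Suppose that $\nabla\psi(x_0)\neq0$. Choose formal coordinates $(t,y)$ for $x'$, centered at $x_0'$, in which $X=\partial_t$. When $d=2$ there are no $y$ variables. Call a series *separable* if it is a finite sum of products of a series in $(x_1,y)$ and a series in $(t,y)$.

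Separable series form a ring that is closed under $\partial_{x_1},\dots,\partial_{x_d}$. This ring contains $\sigma$ and $1/q$, which do not depend on $t$. It contains $r$ because $\partial_t\partial_1r=0$. Hence it contains $1/\kappa_1=(L\sigma)/q$.

Restrict to the curve $y=0$, written $x'=x_0'+\Gamma(t)$, where $\Gamma(0)=0$ and $\Gamma'(0)\ne0$. After dividing by a function of $x_1$, we find that

$$\Theta(x_1,t)=\exp\Big(\sum_{j=2}^dx_1^{\,j-1}\Gamma_j(t)\Big)$$

is a finite sum of products of a series in $x_1$ and a series in $t$. The coefficients of the powers of $t$ in $\Theta$ therefore span a finite-dimensional space. They are polynomials in $x_1$, so their degrees are bounded.

Thus $\Theta$ is a nonzero polynomial in $x_1$ over the integral domain $\mathbb R[[t]]$. However,

$$\partial_1\Theta=\Theta\sum_{j=2}^d(j-1)x_1^{\,j-2}\Gamma_j(t),$$

and the last sum is nonzero. Comparing degrees in $x_1$ gives a contradiction.

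(b) Let $h=\kappa_2/\kappa_1$. If $h$ is constant, (5) is the same condition for both media, and we may replace $\kappa_2$ by $e^{x_1}\kappa_1$. So we may assume that $Y=\nabla h(x_0)\neq0$ at some point $x_0$. By (5) and (14), we need to solve

$$L\psi=0,\qquad E\,Lh+2\nabla h\cdot\nabla E+q\,Xh=0,\qquad LE+Xq=0\tag{15}$$

for $(r,\psi,\sigma)$, with $\nabla\psi$ and $L\sigma$ nonzero at $x_0$.

Rotate the coordinates so that $0<|Y_1|<|Y|$. Start with $r=0$, a linear $\psi$ and a quadratic $\sigma$ such that, at $x_0$,

$$\nabla\psi=\nabla\sigma=Y,\qquad\Delta\sigma=1.$$

Since $d\ge2$, the value $\nabla^2\sigma(Y,Y)$ is still free. It enters the second equation of (15) with coefficient $2\kappa_1$, so we can choose it to make that equation hold at $x_0$. The first equation holds as well.

Divide the last two equations by $\kappa_1$, and differentiate the first two in $x_1$. The resulting system has order two in $r$ and order three in $\psi$ and $\sigma$. At the chosen jet, the coefficient matrix of $(\partial_1^2r,\partial_1^3\psi,\partial_1^3\sigma)$ is

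$$\begin{pmatrix}Y_1&1&0\\2|Y|^2Y_1&2Y_1^2&2Y_1^2+|Y|^2\\Y_1^2&Y_1&2Y_1\end{pmatrix}.$$

Its determinant is $4Y_1^2(Y_1^2-|Y|^2)\ne0$, so the system can be put in Cauchy–Kovalevskaya form.

On the hyperplane $x_1=x_{0,1}$, take $r,\psi,\partial_1\psi,\sigma,\partial_1\sigma,\partial_1^2\sigma$ from the chosen polynomials. Determine the remaining Cauchy data $\partial_1r$ and $\partial_1^2\psi$ from the first two equations of (15). These are linear in the two unknowns, and their matrix at $x_0$ is the upper left $2\times2$ block above. Its determinant is $2Y_1(Y_1^2-|Y|^2)\neq0$. The Cauchy data are therefore defined near $x_0$ and agree with the chosen jet at $x_0$.

The Cauchy problem has a formal power series solution, which converges if the media are analytic. The first two equations of (15) hold on the hyperplane and have zero $x_1$ derivative, so they hold identically. In the smooth case, Borel's lemma provides smooth functions with these Taylor series. The required waves are $f_{1,2}=\exp\big((r+i\sigma\pm i\psi)/2\big)$. ∎

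Part (b) also shows that compact support of $\gamma$ cannot be omitted from Theorem 2.1(i) when $d\ge2$.

## 5 Concluding remarks

For smooth nonvanishing waves, and under the stated condition on $\Delta f$ in the linear model, one inclusion supplies the information that the transport of intensity equation otherwise takes from a boundary condition. The number of media does not grow with the dimension, even if pointwise reconstruction is required.

Several questions remain. We do not know whether data of order three suffice in Theorem 2.1(ii), or whether its hypothesis can be weakened to $\Delta f\not\equiv0$ on $K$. Our stability estimate covers only the setting of Theorem 2.1(i), and only inside the inclusion. Finally, for linear media and waves with $I_1\ne0$, our lower bounds concern data of order two, as used in [4]. We make no claim about higher-order data from one medium under that restriction.

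## Appendix A. Examples of non-uniqueness in a single medium

Let $\Omega$ be bounded with smooth boundary, and let $\kappa>0$ and $\beta$ be smooth on $\overline\Omega$. No boundary condition is imposed on the waves. The first example uses conjugate stationary waves, an idea from the appendix of [4]. We verify that nonvanishing ones exist in every medium.

**Proposition A.1.** *In each of the models (1)–(3), every medium admits two nonproportional, nonvanishing incident waves with smooth solutions of equal intensity on $\mathbb R\times\Omega$. In model (1), their Laplacians have no zeros.*

*Proof.* For (3), fix $\lambda>g(0)\max|\beta|$. The function $u=\sqrt\varepsilon\,e^{i\lambda z}w(x)$ is a solution if

$$\kappa\Delta w=\big(\lambda-\beta g(\varepsilon|w|^2)\big)w.$$

This includes (1), with $\beta=0$. For (2), the function $u=\varepsilon w(x)$ is a solution if $\kappa\Delta w+\varepsilon\beta w^2=0$.

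In either case, prescribe $w=1+ix_1$ on $\partial\Omega$. At $\varepsilon=0$ the Dirichlet problem is linear and uniquely solvable, and the maximum principle gives $\operatorname{Re}w>0$ on $\overline\Omega$. The implicit function theorem in $C^{2,\alpha}(\overline\Omega)$ gives a solution with $\operatorname{Re}w>0$ for small $\varepsilon>0$. It is smooth by elliptic regularity.

The conjugate $\bar w$ solves the same equation, and $w/\bar w$ is not constant on $\partial\Omega$. In model (1), $\Delta w=\lambda w/\kappa\ne0$. ∎

These waves have $I_1=0$. The second example satisfies the nondegeneracy assumption of [4].

**Proposition A.2.** *In model (1), every medium admits two nonproportional, nonvanishing waves with the same data of order two and with $I_1\ne0$ throughout $\Omega$.*

*Proof.* We solve (5) with $\nabla\psi\ne0$ and $L\sigma\ne0$.

If $d=1$, take $\rho=\kappa^{1/2}e^x$, $\psi'=1/\rho$ and $\sigma'=\kappa^{-1/2}$. Then $L\psi=0$ and $L\sigma=\kappa^{-1/2}$, and $\rho\,\mathcal M\kappa=(-\kappa^{1/2}+\kappa^{1/2})'=0$.

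If $d\ge2$, extend $\kappa$ to a smooth positive function on $\mathbb R^d$ that is constant outside a compact set. Let $G_\tau=(\Delta-\tau^2)^{-1}$ on $\mathbb R^d$, and take

$$\rho=e^{-2\tau x_2},\qquad\psi=x_1,\qquad\sigma=e^{\tau x_2}G_\tau w.$$

Then $L\psi=0$ and $L(e^{\tau x_2}v)=e^{\tau x_2}(\Delta-\tau^2)v$ for every $v$. So $L\sigma=e^{\tau x_2}w$, and the equation $\mathcal M\kappa=0$ becomes

$$\partial_1(\kappa^{1/2}w)+\mathcal D\,\partial_1G_\tau w=0,\qquad\mathcal Dv=\kappa^{-1/2}\big(\nabla\kappa\cdot\nabla v+\tfrac12v\Delta\kappa\big).$$

Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $\overline\Omega$. It suffices to solve

$$w+Tw=\chi\kappa^{-1/2},\qquad Tw=\chi\kappa^{-1/2}\int_{-\infty}^{x_1}(\mathcal D\,\partial_1G_\tau w)(s,x')\,ds.$$

The coefficients of $\mathcal D$ have compact support. After an integration by parts in $s$, the expression $Tw$ involves only $G_\tau w$ and $\nabla G_\tau w$. The kernels of $G_\tau$ and $\nabla G_\tau$ have $L^1$ norms $O(\tau^{-2})$ and $O(\tau^{-1})$. Hence $T$ has norm $O(\tau^{-1})$ on bounded continuous functions.

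For large $\tau$, the Neumann series gives a compactly supported solution $w=\chi\kappa^{-1/2}+O(\tau^{-1})$, which is positive on $\overline\Omega$. Since $T$ maps $H^k$ into $H^{k+1}$ for every $k\ge0$, this solution is smooth. ∎
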